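# Two Symbols per Fade: When Over-the-Air Aggregation Reveals Nothing but the Sum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Over-the-air aggregation is often said to protect individual models because the receiver hears only their sum. Under fading and a hard power budget it hears a randomly weighted sum, which reveals more. We ask whether clients that know only their own channels and share no keys can make the law of the received signal depend on the intended sum alone. For Rayleigh fading, the answer changes at two real symbols per fade.

Up to this threshold, our algorithm *FDN-OA* turns deep fades into noise whose law does not depend on the data. It is exactly private and unbiased. Outside a trivial low-power range, its mean squared error is within a factor 24 of every scheme, private or not, whose receiver applies fixed subcarrier coefficients.

We then characterize all exactly private schemes. On $d$ subcarriers, however long the fades last, they convey at most $2d$ real components to a linear receiver and $d(2d+3)$ to any receiver. Both numbers are attained. For binary inputs, the number of bits that can be privately summed is $d\log_2\mathrm{SNR}+O(1)$, with no growth in the block length.

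**CCS CONCEPTS:** Computing methodologies → Distributed algorithms; Security and privacy → Information-theoretic techniques.

**KEYWORDS:** decentralized learning, over-the-air computation, power control, secure aggregation

## 1 INTRODUCTION

In decentralized learning, each client repeatedly needs a weighted sum of its neighbors' models. A wireless channel can form this sum by superposition, and it appears to hide the summands as it does so.

Qiao et al. [1] study this mechanism in their algorithm *DLLR-OA*. Each link has finitely many subcarriers and a power budget for every round, and its gains are known only to its transmitter. They argue that individual components stay private because one linear equation cannot determine several unknowns. Their power control, however, multiplies each model by a different random factor, which exposes information that the sum does not contain (Remark 1).

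We ask whether **any** power control in this model reveals the sum and nothing else. There are three difficulties. (1) **Deep fades.** A client on a weak subcarrier is nearly absent from it, which exposes a partial sum. (2) **Local channel knowledge.** The other clients do not know when this happens and cannot compensate. (3) **A pooled budget.** Which subcarriers a client can afford depends on all its gains, and usually on its data.

Our solution is to make a fade look like additive noise that happened to cancel the signal. A Rayleigh amplitude falls below $\theta$ with probability of order $\theta^2$, which is also the order of the area of a disc of radius $\theta$. The disguise therefore works in the plane. We prove that no encoding works in higher dimension.

The contributions are the following.

- We give an exactly private, unbiased power control for one or two real symbols per subcarrier (Theorem 1). The setting of [1] has one.
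- We show that it loses at most a factor 24 in mean squared error (MSE) against all schemes with fixed receiver coefficients, uniformly in the numbers of clients and subcarriers (Theorem 2).
- We characterize all exactly private encoders of real inputs and determine exactly how many components they can carry (Theorems 3 and 4).
- We prove nearly matching bounds for binary inputs. The converse also covers $(\varepsilon,\delta)$ privacy (Theorems 5 and 6).

## 2 RELATED WORK

Privacy by non-uniqueness is used in [1] and by Elgabli et al. [2], who also note that channel inversion can leave a single worker exposed. Differential privacy over the air [3] relies on noise large enough to mask a client's contribution. We instead hide everything except the sum, which may be arbitrarily accurate. Secure aggregation reaches this goal with correlated keys [4]. Artificial-noise designs such as [5] address an outside eavesdropper rather than the receiver.

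The closest work is on keyless secure compute-and-forward. He and Yener [6] and Hayashi [7] obtain vanishing leakage on fixed channels. Vatedka, Kashyap and Thangaraj [8] obtain perfect secrecy for modular sums with unit gains and an average power constraint. They also use characteristic functions to rule out finitely supported encoders. Vatedka and Kashyap [9] allow unequal gains known to the receiver, and obtain perfect secrecy for certain rational gain ratios. Halevi et al. [10] study additive randomized encodings with an ideal adder. Our attack in Section 4.5, which replaces a missing client by a simulated one, follows their notion of a residual function.

Several ingredients come from elsewhere. Threshold power control is standard [11]. Prescribing a data-independent error law is familiar from dithered quantization [12]. Lemma 1 adapts the reverse stopping-time property of step-up multiple testing [13]. The use of Hadamard factorization in Theorem 3 follows Cramér [14]. Carrying data in a variance is the principle of non-coherent aggregation [15]. The smoothing in Theorem 5(b) is in the spirit of [16].

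To our knowledge, earlier work neither attains exact keyless privacy under fading with a hard power budget nor determines its limits.

## 3 PRELIMINARIES

### 3.1 Aggregation Model

Fix one round and one receiver with $n\ge2$ neighbors. Public choices, such as the receiver's mask, are regarded as fixed. Client $j$ holds $x_j\in\mathcal X\subset\mathbb R^m$, its selected model components multiplied by its mixing weight. The receiver wants $R=\sum_jx_j$.

There are $d$ subcarriers, and each keeps its gain for $\ell$ real symbols. The receiver observes

$$y(k)=\sum_{j=1}^nh_j(k)s_j(k)+z(k)\in\mathbb R^\ell,\qquad k=1,\dots,d,$$

where $z\sim\mathcal N(0,\sigma^2I)$ is independent noise. The gains are independent Rayleigh variables, normalized so that $g_j(k)=h_j(k)^2$ is a unit exponential. The case $\ell=1$ is that of [1], and $\ell=2$ is one phase-compensated complex symbol.

A *scheme* chooses $s_j$ as an arbitrary measurable function of $x_j$, $h_j$ and private coins, subject to

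$$\sum_k\|s_j(k)\|^2\le E\quad\text{almost surely.}$$

There are no shared keys, feedback or side channels. Write $U_j^x=(h_j(k)s_j(k))_k$ for the contribution of client $j$ on input $x$. The budget gives

$$\|U_j^x(k)\|^2\le Eg_j(k),\qquad\|U_j^x\|^2\le EG_j,\quad G_j=\max_kg_j(k).\tag{1}$$

We omit $j$ when one client is under discussion. Table 1 lists the remaining notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $p(k)=1-e^{-g(k)}$ | Fading quantile, uniform on $(0,1)$, with $p\le g\le p/(1-p)$ |
| $\mathcal B$ | Closed unit ball of $\mathbb R^\ell$ |
| $\rho=E/(2\sigma^2)$ | Signal-to-noise ratio of a round |
| $\binom{d+\rho}{d}$ | $\prod_{k=1}^d(1+\rho/k)$ |

### 3.2 Sum Privacy

**Definition 1 (Sum privacy).** *A scheme is $(\varepsilon,\delta)$-sum-private if the laws $P,P'$ of $y$ under any two input tuples with the same sum satisfy $P(F)\le e^\varepsilon P'(F)+\delta$ for all events $F$. It is sum-private if this holds with $\varepsilon=\delta=0$.*

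The definition places no restriction on what can be inferred from the sum itself.

**Remark 1.** In *DLLR-OA*, $U_j=\zeta_jx_j$ with $\zeta_j^2=E/\sum_k(x_j(k)^2/g_j(k))$. For two clients with inputs $v\neq0$ and $-v$, the sum is zero, but

$$\operatorname{Cov}(y)=\sigma^2I+2\operatorname{Var}(\zeta_1)\,vv^{\mathsf T}.$$

Thus the law of $y$ identifies the line through $v$. This is compatible with the weaker guarantee of [1, Theorem 3].

## 4 SUM-PRIVATE AGGREGATION WITH LIMITED POWER

### 4.1 FDN-OA Algorithm

Let $\ell\in\{1,2\}$ and $\mathcal X=\mathcal B^d$. Fix a public parameter $L>d$. From its own gains, each client computes

$$H(t)=\sum_k\frac1{\max\{p(k),t\}},\qquad\tau=\min\{t\ge0:H(t)\le L\},\qquad S=\{k:p(k)<\tau\}.\tag{2}$$

The function $H$ is continuous and nonincreasing, and $H(t)\le d/t$. Hence

$$\tau\le d/L<1,\qquad H(\tau)=L\ \text{ if }\tau>0,\qquad|S|\le\tau L.\tag{3}$$

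**Algorithm 1: FDN-OA (Fades Disguised as Noise, Over the Air)**

Set $a=\sqrt{E/(4L)}$.

*Transmitter with input $x$:*

1. Compute $\tau$ and $S$ from (2).
2. For $k\notin S$, set $V(k)=x(k)$.
3. Independently for each $k\in S$, draw a unit vector $\omega(k)\in\mathbb R^\ell$ with density $1+\langle x(k),\omega\rangle$ relative to the uniform law on the sphere. Set
$$V(k)=\big(p(k)/\tau\big)^{1/\ell}\big(x(k)+\omega(k)\big).$$
4. Send $s(k)=aV(k)/h(k)$.

*Receiver:* output $\hat R=y/a$.

### 4.2 Privacy Guarantee of FDN-OA

**Theorem 1.** *Algorithm 1 meets the power budget. Moreover $U_j^x=a(x+Z_j)$, where $Z_j$ is centered and its law does not depend on $x$. The algorithm is therefore sum-private and unbiased, and*

$$\mathbb E\|\hat R-R\|^2=\frac{n\ell}{\ell+2}\,\mathbb E|S|+\frac{4\ell dL\sigma^2}{E},\qquad\mathbb E|S|\le\frac{d^2}{L}.\tag{4}$$

We use two lemmas.

**Lemma 1.** *Given $S$, the ratios $p(k)/\tau$, $k\in S$, are independent and uniform on $(0,1)$.*

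**Proof (Lemma 1).** Fix a nonempty set $S_0$ and the values $p(k)$ for $k\notin S_0$. If $S=S_0$, then $\tau$ is the solution $t$ of

$$|S_0|/t+\sum_{k\notin S_0}1/p(k)=L,$$

and $0<t\le p(k)$ for all $k\notin S_0$.

Conversely, suppose such a solution exists. Then $t\le d/L<1$. Every choice of $p(k)\in(0,t)$ for $k\in S_0$ gives $H(t)=L$ and $H>L$ on $[0,t)$, so $\tau=t$ and $S=S_0$.

The section of the event $\{S=S_0\}$ is thus either empty or the whole cube $(0,t)^{S_0}$, on which $\tau$ is constant. The claim follows because $p$ is uniform on $(0,1)^d$. □

**Lemma 2.** *Let $x\in\mathcal B$, let $\omega$ have density $1+\langle x,\omega\rangle$ on the unit sphere, and let $u$ be independent and uniform on $(0,1)$. Then $u^{1/\ell}(x+\omega)$ is uniform on $x+\mathcal B$.*

**Proof (Lemma 2).** For $\ell=1$, the variable is uniform on $(0,x+1)$ with probability $(1+x)/2$ and uniform on $(x-1,0)$ otherwise.

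For $\ell=2$, write $\omega=(\cos\theta,\sin\theta)$ and $t=\sqrt u$. The disc $x+\mathcal B$ is convex and contains the origin, so $(t,\theta)\mapsto t(x+\omega)$ parametrizes it bijectively up to null sets. The Jacobian is $t(1+\langle x,\omega\rangle)$. The density of $(t,\theta)$ is this same quantity divided by $\pi$. □

**Proof (Theorem 1).** For $k\notin S$, we have $\|s(k)\|^2\le a^2/p(k)$. For $k\in S$, since $\ell\le2$,

$$\|s(k)\|^2\le4a^2\frac{(p(k)/\tau)^{2/\ell}}{p(k)}\le\frac{4a^2}{\tau}.$$

The total is at most $4a^2H(\tau)\le E$.

Put $Z=V-x$. The set $S$ does not depend on $x$. Given $S$, the blocks $Z(k)$ vanish outside $S$. On $S$ they are independent and uniform on $\mathcal B$, by Lemmas 1 and 2. A uniform point of $\mathcal B$ has mean zero and second moment $\ell/(\ell+2)$, which gives the MSE. Finally, $k\in S$ implies $p(k)<d/L$. □

Each contribution has this form separately. Hence a receiver that colludes with some neighbors learns only a noisy sum of the remaining inputs.

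### 4.3 Error Analysis of FDN-OA

We compare with the receiver form of problem P1 in [1], $\hat R(k)=\alpha(k)y(k)$. The coefficients are constants, since the receiver has no channel knowledge. The competing encoders are arbitrary and need be neither private nor unbiased.

**Theorem 2.** *Let $\ell\le2$. Suppose a scheme with such a receiver has worst-case MSE $D\le n^2d/4$ on $\mathcal B^d$. Then, for a suitable $L$, Algorithm 1 has MSE at most $24D$ with the same budget.*

Outputting zero has worst-case MSE $n^2d$, so the hypothesis excludes only nearly useless schemes.

**Proof (Theorem 2).** Put $\bar\alpha^2=\frac1d\sum_k\alpha(k)^2$ and $\Gamma=E\bar\alpha^2$, and choose $L=d+2\Gamma$. Fix $e\in\mathcal B^d$ whose blocks are unit vectors.

*Step 1: $L\le6\Gamma$.* When all inputs equal $e$, Cauchy–Schwarz gives

$$\frac{nd}2\le nd-\sqrt{Dd}\le\langle\mathbb E\hat R,e\rangle\le\sum_j\mathbb E\sum_k|\alpha(k)|h_j(k)\|s_j(k)\|\le n\sqrt{d\Gamma}.$$

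Hence $d\le4\Gamma$.

*Step 2: a dual bound.* Give the clients independent inputs $x_j=\pm e$ with fair signs. The errors $\Delta_j=(\alpha(k)U_j(k)-x_j(k))_k$ are independent, so

$$D\ge\sum_j\mathbb E\|\Delta_j-\mathbb E\Delta_j\|^2+\ell d\sigma^2\bar\alpha^2.\tag{5}$$

Fix a client and put $w=x+\mathbb E\Delta$. Then $w$ is independent of the gains, and $\mathbb E\|w(k)\|^2\ge1$. Compute $\tau$ from this client's gains by (2), and set $\lambda=\bar\alpha^2\tau/2$. If $\lambda>0$, minimizing over $s(k)$ gives

$$\|\alpha(k)h(k)s(k)-w(k)\|^2+\lambda\|s(k)\|^2\ge\frac{\lambda\|w(k)\|^2}{\lambda+\alpha(k)^2g(k)}.$$

Let $\Phi(c)=\mathbb E[\lambda/(\lambda+cg(k))]$, reading the fraction as zero when $\lambda=0$. This function is convex in $c\ge0$. It does not depend on $k$, because $\tau$ is symmetric in the gains. Summing over $k$ and using the budget and Jensen's inequality,

$$\mathbb E\|\Delta-\mathbb E\Delta\|^2\ge d\,\Phi(\bar\alpha^2)-E\,\mathbb E\lambda=\mathbb E\Big[\frac\tau2\Big(\sum_k\frac1{\tau/2+g(k)}-\Gamma\Big)\Big].\tag{6}$$

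*Step 3: comparison.* With $q=\max\{p(k),\tau\}$, we have $\tau/2+g(k)\le\frac32q/(1-q)$. If $\tau>0$, the sum in (6) is therefore at least $\frac23(H(\tau)-d)=\frac43\Gamma$. By Step 1 and (3), the right side of (6) is at least $\mathbb E[\tau]\Gamma/6\ge\mathbb E|S|/36$. Now (5) yields

$$D\ge n\,\mathbb E|S|/36+\ell d\sigma^2\bar\alpha^2.$$

By (4) and Step 1, Algorithm 1 has MSE at most $n\,\mathbb E|S|/2+24\,\ell d\sigma^2\bar\alpha^2\le24D$. □

### 4.4 Characterization of Sum-Private Schemes

Now let $\ell$ be arbitrary, and let $\mathcal X\subset\mathbb R^m$ be compact and convex with $0$ in its interior. Write $\phi_j^x$ for the characteristic function of $U_j^x$.

**Theorem 3.** *A scheme is sum-private if and only if there are a linear map $A:\mathbb R^m\to\mathbb R^{d\ell}$ and a linear map $B$ from $\mathbb R^m$ to real symmetric matrices, common to all clients, such that*

$$\phi_j^x(u)=\phi_j^0(u)\exp\Big(\mathrm i\langle Ax,u\rangle-\tfrac12u^{\mathsf T}B(x)u\Big).\tag{7}$$

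Thus the input can move only the mean and the covariance, and only linearly. All higher cumulants are fixed.

**Proof (Theorem 3).** Multiplying (7) over the clients proves sufficiency.

For necessity, (1) shows that each $\phi_j^x$ is entire, with

$$|\phi_j^x(u)|\le\mathbb Ee^{\|u\|\sqrt{EG}}\le e^{E\|u\|^2/2}\,\mathbb Ee^{G/2}\le2d\,e^{E\|u\|^2/2}.\tag{8}$$

Also $|\phi_j^x(u)-1|\le\mathbb Ee^{\|u\|\sqrt{EG}}-1<1/2$ on a complex ball about $0$ that is independent of $j$ and $x$. On this ball define

$$f_j(x,u)=\log\phi_j^x(u)-\log\phi_j^0(u).$$

By privacy, $\sum_jf_j(x_j,u)$ depends only on $\sum_jx_j$. Moving a single nonzero input between clients shows that all $f_j$ equal one function $f$. Replacing two inputs by their average gives

$$f(x,u)+f(x',u)=2f\big(\tfrac{x+x'}2,u\big).$$

Bounded solutions of this equation on a convex set are affine. Since $f(0,u)=0$, the function $f$ is linear in $x$.

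Fix $x$ and a real vector $u$, and consider the meromorphic function $F(\zeta)=\phi_j^x(\zeta u)/\phi_j^0(\zeta u)$. For every integer $N\ge1$, linearity gives

$$F(\zeta)=\big(\phi_j^{x/N}(\zeta u)/\phi_j^0(\zeta u)\big)^N$$

near zero, and hence on all of $\mathbb C$. The order of any zero or pole of $F$ is divisible by every $N$, so $F$ has neither.

The numerator and denominator of $F$ thus have the same zeros, and they have order at most two by (8). Hadamard's factorization theorem shows that $F$ is the exponential of a polynomial of degree at most two. Its coefficients are given by the differences of the means and of the covariances of $U_j^x$ and $U_j^0$. Call these differences $Ax$ and $B(x)$. They are linear in $x$ and independent of $j$ because $f$ is. Setting $\zeta=1$ gives (7). □

Deep fades restrict $A$ and $B$ further.

**Theorem 4.** *Put $r=d\min\{\ell,2\}$.*

*(a) A sum-private scheme with an unbiased affine estimator of $R$ exists if and only if $m\le r$.*

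*(b) A sum-private scheme in which distinct sums give distinct laws of $y$ exists if and only if $m\le r(r+3)/2$.*

The main step is the next lemma. Since $B(x)$ may be indefinite, the exponential in (7) need not decay, and we cannot treat it as a Gaussian factor.

**Lemma 3.** *For a sum-private scheme, let $\mathcal V_k\subset\mathbb R^\ell$ be spanned by the $k$-th blocks of all vectors in the ranges of $A$ and of the matrices $B(x)$. Then $\dim\mathcal V_k\le2$.*

**Proof (Lemma 3).** Draw one client's input from a smooth density $w$ compactly supported in the interior of $\mathcal X$. Let $\bar U$ be its contribution, with characteristic function $\bar\phi(u)=\int\phi^x(u)w(x)\,dx$. For the standard basis $e_1,\dots,e_m$, put $B_t=B(e_t)$ and

$$\psi_t(u)=\mathrm i\langle Ae_t,u\rangle-\tfrac12u^{\mathsf T}B_tu.$$

Below, $u$ is real and $C$ denotes constants independent of $u$. By (7), $\partial\phi^x/\partial x_t=\psi_t\phi^x$. Eight integrations by parts, with $|\phi^x|\le1$, give

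$$|\psi_t(u)|^8\,|\bar\phi(u)|\le C.\tag{9}$$

We next obtain decay in $\beta=\|B_tu\|$, even where $u^{\mathsf T}B_tu=0$. Let $v=\pm B_tu/\beta$, taking the sign of $u^{\mathsf T}B_tu$, or either sign if it vanishes. For $0<\theta\le\beta/\|B_t\|$,

$$|(u+\theta v)^{\mathsf T}B_t(u+\theta v)|\ge2\theta\beta-\theta^2\|B_t\|\ge\theta\beta.$$

For large $\beta$, (9) therefore gives $|\bar\phi(u+c\beta^{-1/2}v)|\le C\beta^{-4}$ for $c=1,\dots,8$. In addition,

$$\Big|\sum_{c=0}^8(-1)^c\binom8c\bar\phi(u+c\beta^{-1/2}v)\Big|\le\mathbb E\big|1-e^{\mathrm i\beta^{-1/2}\langle v,\bar U\rangle}\big|^8\le\beta^{-4}\,\mathbb E\|\bar U\|^8,$$

and this moment is finite by (1). Isolating the term $c=0$ gives $|\bar\phi(u)|\le C\beta^{-4}$. Together with (9) and $|\bar\phi|\le1$, this yields

$$|\bar\phi(u)|\le C(1+q(u))^{-4},\qquad q(u)=\max_t\max\{|\langle Ae_t,u\rangle|,\|B_tu\|\}.$$

Embed $\mathcal V_k$ in block $k$. If $u\in\mathcal V_k$ and $q(u)=0$, then $u\perp\mathcal V_k$, so $u=0$. Hence $q$ is a norm on $\mathcal V_k$.

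Suppose $\mathcal V_k$ has a three-dimensional subspace. Then $\bar\phi$ is integrable on it, so the projection of $\bar U$ onto it has a bounded density. This gives $\Pr(\|\bar U(k)\|\le\theta)\le C\theta^3$. But (1) gives $\Pr(\|\bar U(k)\|\le\theta)\ge1-e^{-\theta^2/E}$. These bounds contradict each other as $\theta\to0$. □

**Proof (Theorem 4).** *Necessity.* The space $\mathcal V=\bigoplus_k\mathcal V_k$ has dimension at most $r$, and it contains the ranges of $A$ and of every $B(x)$. Since $\mathbb Ey=AR+\text{const}$, an unbiased affine estimator requires $A$ to be injective, so $m\le r$. The law of $y$ depends only on $(AR,B(R))$, which lies in a space of dimension at most $r+r(r+1)/2$. This gives the bound in (b).

*Sufficiency.* By leaving symbols unused, we may assume $\ell\le2$. For (a), map $\mathcal X$ linearly and injectively into $\mathcal B^d$ and use Algorithm 1.

For (b), choose an injective linear map $x\mapsto(A'x,B'(x))$ into pairs of a vector in $\mathbb R^r$ and a symmetric matrix. Scale it so that $\|A'x\|\le1$ and $\|B'(x)\|\le1/2$ on $\mathcal X$. Let $\nu_x=\mathcal N(A'x,I+B'(x))$, and let $\pi$ be uniform on $\mathcal B^d$. There are constants $c\in(0,1/2]$ and $C\ge1$, independent of $x$, with

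$$\nu_x\ge c\pi,\qquad\nu_x\{v:\|v\|^2>t\}\le Ce^{-t/C}.$$

Take an integer $M\ge d/c$. The event $\mathcal F=\{\min_kp(k)<1/M\}$ has probability $\gamma\le c$. The client generates $V$ as follows.

- On $\mathcal F$, give $V(k)$ an independent uniform direction and length $\{Mp(k)\}^{1/\ell}$, where braces denote the fractional part. The fractional parts are independent of the integer parts, which determine $\mathcal F$. So $V$ has conditional law $\pi$, and $\|V(k)\|^2\le Mg(k)$.
- Conditionally on $\mathcal F^c$, we have $\min_kg(k)=t_0+\xi/d$, where $t_0=-\ln(1-1/M)>0$ and $\xi$ is a unit exponential. Draw $V$ from $(\nu_x-\gamma\pi)/(1-\gamma)\le2\nu_x$, coupling $\|V\|^2$ to $\xi$ by quantiles. Then $\|V\|^2\le C(\ln(2C)+\xi)\le C'\min_kg(k)$ for a constant $C'$.

Overall $V\sim\nu_x$, and $\sum_k\|V(k)\|^2/g(k)\le\max\{dM,C'\}$. For a small fixed $a>0$, sending $aV(k)/h(k)$ meets the budget. The receiver then sees

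$$y\sim\mathcal N\big(aA'R,\ a^2(nI+B'(R))+\sigma^2I\big).$$

This law depends only on $R$ and determines it. □

**Remark 2.** Above these thresholds, more power does not help. Let $\mathcal X$ be the unit ball and $m>r$, and take a unit vector $x\in\ker A$. The tuples $(x,\dots,x)$ and $(-x,\dots,-x)$ give the same mean of $y$. Every affine estimator thus has worst-case MSE at least $n^2$, the error of outputting zero. If $m>r(r+3)/2$, the same argument applies to every estimator.

The assumption that only the transmitter knows its gains is essential.

**Proposition 1.** *For any input set, if the joint law of $(h_1,y)$ depends only on $R$, then it does not depend on the inputs at all.*

**Proof (Proposition 1).** Exchange inputs $x,x'$ between clients $1$ and $j\ne1$. For every joint cumulant $\kappa$, almost surely,

$$\kappa(U_1^x\mid h_1)-\kappa(U_1^{x'}\mid h_1)=\kappa(U_j^x)-\kappa(U_j^{x'}).$$

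The right side is constant. By (1), the left side is arbitrarily small with positive probability, so both sides vanish. These laws have entire characteristic functions and are determined by their cumulants. □

### 4.5 Quantized Models and Approximate Privacy

Theorem 3 uses a continuum of inputs and exact privacy. We now drop both assumptions. Let $\mathcal X=\{0,1\}^m$. Call a scheme *$\eta$-reliable* if some decoder $\operatorname{dec}(y)$ returns the integer vector $R$ with probability at least $1-\eta$ for all inputs, where $0<\eta<1/2$.

**Theorem 5.** *Consider an $\eta$-reliable, $(\varepsilon,\delta)$-sum-private scheme.*

*(a) For every $\ell$,*

$$\delta+e^\varepsilon2^{-m}\ge(1-2\eta)\binom{d+\rho}{d}^{-1}.$$

*(b) If $\eta\le1/16$ and $1\le m\le d\ell$, then also*

$$\delta+2e^{\varepsilon-m/6}\ge\tfrac12\Big(1-e^{-m^2/(128\,d\ell\rho)}\Big)^d.$$

**Proof (Theorem 5).** We use a standard shift inequality. For $\xi\sim\mathcal N(0,v\sigma^2I)$, any event $F$ and any vector $u$,

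$$\Pr(\xi+u\in F)\ge e^{-\|u\|^2/(2v\sigma^2)}\big(2\Pr(\xi\in F)-1\big).\tag{10}$$

To verify it, restrict to $F\cap(-F)$, average the density ratio at $\pm\xi$, and use $\cosh\ge1$.

The tuples $(x,\mathbf1-x,0,\dots,0)$ all have the same sum. Let the receiver add to $y$ an independent simulated copy of $U_2^0$. Call the result $\tilde y$ and its law $P_x$. Post-processing preserves privacy, so $P_x(F)\le e^\varepsilon P_0(F)+\delta$. Write

$$\tilde y=W+U+z,$$

where $U$ is the actual contribution of client 2. The three terms are independent. The sum $W+z$ is distributed as an output for $(x,0,\dots,0)$, so it decodes to $x$ with probability at least $1-\eta$.

*(a)* Apply (10) to $z$, given $W$ and $U$. By (1),

$$P_x(\operatorname{dec}=x)\ge(1-2\eta)\,\mathbb Ee^{-\rho G}.$$

Since $e^{-G}$ is the minimum of $d$ independent uniforms,

$$\mathbb Ee^{-\rho G}=d\int_0^1t^\rho(1-t)^{d-1}dt=\binom{d+\rho}{d}^{-1}.$$

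The events $\{\operatorname{dec}=x\}$ are disjoint. Averaging the privacy inequality over $x$ proves (a).

*(b)* Put $N=d\ell$, $\beta=m/(16N)$ and $v=2\beta-\beta^2\ge\beta$. Take an independent $\xi\sim\mathcal N(0,v\sigma^2I)$ and define

$$F_x=\big\{y':\Pr\nolimits_\xi(\operatorname{dec}(y'+\xi)=x)\ge\tfrac12e^{-m/2}\big\}.$$

Each point lies in at most $2e^{m/2}$ of these sets.

The vector $(1-\beta)z+\xi$ has the law of $z$. By Markov's inequality, each of the conditions

$$\Pr\nolimits_\xi\big(\operatorname{dec}(W+(1-\beta)z+\xi)=x\big)\ge\tfrac34,\qquad\|z\|^2\le4N\sigma^2$$

fails with probability at most $1/4$. Independently of them, the event $G_2\le m^2/(128N\rho)$ forces $\|U\|^2\le4\beta^2N\sigma^2$. When all three hold,

$$\frac{\|U+\beta z\|^2}{2v\sigma^2}\le8\beta N=\frac m2,$$

and (10) with $u=U+\beta z$ gives $\tilde y\in F_x$. Therefore

$$P_x(F_x)\ge\tfrac12\big(1-e^{-m^2/(128N\rho)}\big)^d.$$

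Average the privacy inequality over $x$ and use $2^{-m}e^{m/2}\le e^{-m/6}$. □

Part (a) is nearly attained by a version of Algorithm 1 in which the disc is replaced by a discrete Cantor set of dimension two.

**Theorem 6.** *Let $\ell\ge\ell_0=2\lceil\log_2(n+1)\rceil$. The largest $m$ for which an $\eta$-reliable sum-private scheme exists, denoted $m^*$, satisfies*

$$d\Big(\log_2\frac\rho d-2\log_2\log_2(4d)-C_{n,\eta}\Big)\le m^*\le d\log_2\Big(e\Big(1+\frac\rho d\Big)\Big)+\log_2\frac1{1-2\eta},$$

*where $C_{n,\eta}$ depends only on $n$ and $\eta$.*

**Proof (Theorem 6).** The upper bound follows from Theorem 5(a) and $d!\ge(d/e)^d$.

For the lower bound, place $\mu$ bits on each subcarrier. Put $b=2^{\ell_0/2}\ge n+1$ and define a linear map into $\mathbb R^{\ell_0}$ by

$$c(v)=\sum_{t=0}^{\mu-1}v_t\,b^{\lfloor t/\ell_0\rfloor}e_{t\bmod\ell_0}.$$

It is injective on $\{0,\dots,n\}^\mu$. If $v\in\{-1,0,1\}^\mu$ vanishes after index $t$, a geometric sum gives

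$$\|c(v)\|^2\le4\ell_0\,b^{2\lfloor t/\ell_0\rfloor}\le4\ell_0\,2^t.\tag{11}$$

Compute $\tau$ and $S$ by (2). For $k\notin S$, set $V(k)=c(x(k))$. For $k\in S$, let $w=\lfloor2^\mu p(k)/\tau\rfloor$. Form $x'(k)$ by flipping bit $t$ of $x(k)$ whenever $2^t$ occurs in the binary expansion of $w$, and set $V(k)=c(x(k))-c(x'(k))$. Send $aV(k)/h(k)$, with $a$ and $L$ chosen below.

*Privacy.* By Lemma 1, given $S$, the strings $x'(k)$ are independent and uniform whatever $x$ is. Hence $V$ is a linear function of $x$ plus noise with a fixed law.

*Power.* On $S$, (11) gives $\|V(k)\|^2\le4\ell_0w\le4\ell_02^\mu p(k)/\tau$. Off $S$, it gives $\|V(k)\|^2\le4\ell_02^\mu$. The energy is therefore at most $4a^2\ell_02^\mu H(\tau)\le4a^2\ell_02^\mu L$.

*Reliability.* Take $Q=2nd/\eta$ and $L=2Q\ln(eQ)\le eQ^2$. By Markov's inequality,

$$\Pr(\tau>0)\le\Pr\Big(\sum_k\min\{1/p(k),L\}\ge L\Big)\le\frac{d(1+\ln L)}L\le\frac\eta{2n}.$$

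Take $a^2=8\sigma^2\ln(4d\ell_0/\eta)$. All $d\ell_0$ relevant noise coordinates then have magnitude below $a/2$, except with probability $\eta/2$. So rounding $y/a$ and inverting $c$ recovers $R$ with probability at least $1-\eta$.

The budget permits

$$\mu=\Big\lfloor\log_2\frac{\rho}{16\,\ell_0L\ln(4d\ell_0/\eta)}\Big\rfloor\ge\log_2\frac\rho d-2\log_2\log_2(4d)-C_{n,\eta}.$$

If $\mu\ge1$, this proves the lower bound. Otherwise the bound is trivial. □

**Remark 3.** Fix $d$, $\varepsilon$, a rate $\varrho=m/(d\ell)\in(0,1]$ and a per-symbol SNR $P=E/(d\ell\sigma^2)$. For $\eta\le1/16$, Theorem 5(b) gives

$$\liminf_{\ell\to\infty}\delta\ge\tfrac12\big(1-e^{-\varrho^2/(64P)}\big)^d>0.$$

Longer codes therefore cannot drive the leakage to zero at a positive rate, in contrast to the fixed channels of [6–8]. This floor decays exponentially in $d$. We do not determine the best rate when $\delta$ is allowed to exceed it.

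## 5 NUMERICAL EXAMPLE

The following numbers evaluate the bounds and are not simulation results. Take two clients, one fading block of $\ell=10^6$ real symbols, a per-symbol SNR of 40 dB and $\eta=1/16$. Then $\rho=5\cdot10^9$.

**Without privacy.** Each client sends one bit per symbol at received amplitude $12\sigma$, which it can afford whenever $g\ge0.0144$. The error probability is at most $2(0.0144)+2\cdot10^6e^{-18}<1/16$. Thus $10^6$ bits can be summed.

**With sum privacy.** Theorem 5(a) gives $2^m\le\frac87(1+\rho)<2^{33}$. No scheme can sum more than **32 bits**. By Theorem 5(b), summing $10^6$ bits requires $\delta>7\cdot10^{-7}$, even for $\varepsilon=10^5$.

## 6 CONCLUSION

In the model of [1], over-the-air aggregation can be made to reveal only the sum, at a constant-factor cost in MSE and without keys. The resource it consumes is the number of independent fades hidden from the receiver. Each Rayleigh fade carries two real components to a linear receiver, or about $\log_2\mathrm{SNR}$ bits to any decoder, however long it lasts. Two questions remain open: the best constant in Theorem 2, and the full trade-off between rate and $\delta$.
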